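# The Optimal Cost of Causal Partitioning with Low-Order Regression-Based Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAPA method of Zhang et al. (2019) splits $n$ variables into overlapping subsets using a table that records which pairs are d-separated by at most $\sigma$ variables. This paper determines how far two of its costs can be reduced. We assume a faithful linear non-Gaussian acyclic model without hidden variables, and tests that answer exactly. The graph may be arbitrarily dense.

The first cost is the table, for which existing methods spend $O(n^{\sigma+2})$ conditional independence (CI) tests. We show that the residual test that CAPA uses to orient edges can also locate d-separators. For every $\sigma\ge1$, at most $15n^{\sigma+1}$ CI and residual tests of order at most $\sigma$ determine the table, and with it every CI statement of order at most $\sigma$. For fixed $\sigma$, we prove a matching $\Omega(n^{\sigma+1})$ lower bound for adaptive randomized algorithms using such tests of any bounded order.

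The second cost is the size of the largest subset. From the same tests we construct a partitioning that preserves the needed d-separations in every graph consistent with the low-order answers. Unless those answers already determine the skeleton, its largest subset has exactly the minimum possible size, on every instance.

## Introduction

CI tests become unreliable as their *order*, the size of the controlling set, grows. Split-and-merge methods therefore use low-order tests to divide the variables, and confine the remaining search to the resulting subsets. CAPA (Zhang et al. 2019) does this without violating d-separation. Its number of tests is bounded by
$$O\big(m\,k_{\max}^2\,2^{k_{\max}-2}+n^{\sigma+2}\big),$$
where $m$ is the number of subsets and $k_{\max}$ is the size of the largest. The second term pays for the *$\sigma$-order CI table*. CAPA also uses a *residual test*, which asks whether a regression residual is independent of one of its regressors, but only to orient edges.

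The term $n^{\sigma+2}$ looks unavoidable. A dense graph can have a single CI statement $u\perp v\mid Z$, and CI tests find it only by guessing $u$, $v$ and $Z$ together. Nor can we first learn a causal order from non-Gaussianity: in a complete graph, residual tests of order at most $\sigma$ identify only the first $\sigma$ variables.

Under the assumptions in the abstract, we make two contributions.

1) **The table costs $\Theta(n^{\sigma+1})$ tests of bounded order, for every fixed $\sigma\ge1$** (Theorems 1 and 3). In particular, the 1-order table costs $\Theta(n^2)$ tests, against $\Theta(n^3)$ with CI tests alone. The reason is that every minimal d-separator has a member that need not be guessed. Given the other members, residual tests lead to that member or to an adequate substitute.

2) **The best possible $k_{\max}$ can be computed and attained** (Theorems 2 and 4). We construct a partitioning that is valid for all graphs consistent with the low-order answers. Let $w$ be the size of its largest subset. If $w\le\sigma+2$, the skeleton is already known. Otherwise, two consistent graphs with different skeletons agree on all CI and residual tests of order below $w-2$, so no valid partitioning is narrower.

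## Related Work

Low-order tables are also known as 0-1 graphs (Wille and Bühlmann 2006) and $q$-partial graphs (Castelo and Roverato 2006). The closest works are (Wienöbst and Liśkiewicz 2020) and (Kocaoglu 2023), which describe what CI statements of order at most $\sigma$ reveal about an arbitrary DAG. Both obtain the statements by a search with $O(n^{\sigma+2})$ tests. We know of no smaller exponent for unrestricted graphs. Our Lemmas 5 and 6 adapt the edge-addition argument of Wienöbst and Liśkiewicz. The parts about CI tests are essentially theirs, and we extend them to residual tests.

Residual independence underlies DirectLiNGAM (Shimizu et al. 2011), which in effect regresses on up to $n-1$ variables. Wang and Drton (2020) use small regressions, but assume bounded in-degree. Lemma 2 is a graphical form of the Darmois–Skitovich argument that is standard in this area.

Lower bounds for learning a whole equivalence class by CI tests appear in (Mokhtarian et al. 2025) and (Franquesa Monés, Zhang, and Uhler 2026). Such bounds hide a missing edge in a clique. That idea gives the CI-only bound recalled after Theorem 3, and Theorem 1 shows that this bound fails once residual tests are allowed.

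Other decompositions use undirected independence graphs (Xie and Geng 2008), causal cuts (Cai, Zhang, and Hao 2017), or neighborhoods in a superstructure (Shah et al. 2024). They do not establish that their subsets are the smallest that the available information permits.

## The Gate Method

### The Framework

Let $G$ be a DAG on a set $V$ of $n$ variables. Each $v$ is a linear function of its parents $Pa(v)$ plus a noise term $\varepsilon_v$. The noise terms are independent, centered and non-Gaussian, with finite positive variances. We assume faithfulness in its linear form: a partial correlation vanishes only under d-separation. This holds for almost all coefficients (Spirtes, Glymour, and Scheines 2000).

Write $r(x|Z)$ for the least-squares residual of $x$ on $Z$. Write $S+x$ and $S-x$ for adding and removing an element. There are two kinds of tests, each of order $|Z|$.

- A *CI test* reports whether $Z$ d-separates $x$ and $y$, written $x\perp y\mid Z$.
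- A *residual test* $R(x,z;Z)$, with $z\in Z$ and $x\notin Z$, *holds* if $r(x|Z)$ is independent of $z$.

**Definition 1** *The $\sigma$-order CI table has $M_{uv}=1$ if some set of size at most $\sigma$ d-separates $u$ and $v$, and $M_{uv}=0$ otherwise.*

Let $An(X)$ be the set of ancestors of $X$, including $X$. The *family* of $c$ is $Pa(c)+c$. For an ancestral set $A$, the moral graph $\Gamma(A)$ has vertex set $A$ and makes the family of each $c\in A$ a clique. We use three standard facts.

- **(D1)** $x\perp y\mid Z$ iff $Z$ separates $x$ and $y$ in $\Gamma(An(Z+x+y))$ (Lauritzen et al. 1990). Hence separation in the moral graph of a larger ancestral set implies d-separation.
- **(D2)** $x\not\perp y\mid Z$ iff they are joined by a *$Z$-open walk*, whose colliders are in $Z$ and whose other vertices are outside $Z$ (Shachter 1998). Such a walk stays in $An(Z+x+y)$. In particular, two variables are marginally dependent iff they share an ancestor.
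- **(D3)** Every minimal d-separator of $x,y$ lies in $An(\{x,y\})$, and a smallest one can be found in polynomial time (Tian, Paz, and Pearl 1998).

For $x\notin Z$, let $N_Z(x)$ consist of $x$ and all $y\notin Z$ with $x\not\perp y\mid Z$.

**Lemma 1** *Let $B=An(Z+x)$, and let $K$ be the component of $x$ in $\Gamma(B)-Z$. Then $N_Z(x)\cap B=K$. Moreover, $N_Z(x)$ is the set of vertices reachable from $K$ by directed paths avoiding $Z$.*

*Proof:* The first claim is (D1). Appending a directed path that avoids $Z$ to an open walk keeps it open. Conversely, suppose an open walk from $x$ ends outside $B$, and let $b$ be its last vertex in $B$. The next edge points away from $b$, so $b\notin Z$ and $b\in K$. No later vertex is a collider, so the rest of the walk is directed. ∎

**Lemma 2** *$R(x,z;Z)$ holds iff $An(z)\cap N_Z(x)=\emptyset$.*

*Proof:* By faithfulness, $r=r(x|Z)$ is correlated with exactly the variables in $N_Z(x)$. The variables in $An(z)$ span the same space as their noise terms. So the stated condition says that $r$ has coefficient zero on $\varepsilon_a$ for every $a\in An(z)$.

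These are exactly the noise terms with nonzero coefficient in $z$, because $\varepsilon_a=r(a|Pa(a))$ and $z\in N_{Pa(a)}(a)$ for $a\in An(z)$. Two linear forms in independent non-Gaussian variables are independent iff no variable occurs in both (Darmois 1953; Skitovich 1953). ∎

Thus all test answers depend only on $G$. Our method first finds the table, and then builds a partitioning without further tests.

### Finding the CI Table

Fix a variable $v$ and a set $S\not\ni v$. Put $B=An(S+v)$ and $\Lambda=\Gamma(B)-S$. Let $K$ be the component of $v$ in $\Lambda$. For $y\in K-v$, let $K_y$ be the component of $v$ in $\Lambda-y$. By Lemma 1, $K_y=N_{S+y}(v)\cap B$.

For $y,z\in K-v$, say that $y$ *shields* $z$ if every path from $z$ to $v$ in $\Lambda$ contains $y$, that is, $z\notin K_y$. This is the usual dominator order. It is a partial order, and the vertices that shield a given vertex form a chain. The algorithm cannot see this order directly, but it can see the following objects.

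**Definition 2** *A **gate** of $(v,S)$ is a vertex $y\in N_S(v)-v$ such that $R(v,y;S+y)$ holds. For distinct gates, write $y\prec z$ if $R(y,z;S+z)$ fails. Given $u\notin S+v$, the **signature** of a gate $y\ne u$ lists the answer to $R(u,y;S+y)$ and the answers to the marginal tests $y\perp x$ for $x\in S+u$.*

**Lemma 3**

*(a) If $y$ shields $z$ and $u\perp v\mid S+z$, then $y\ne u$ and $u\perp v\mid S+y$.*

*(b) Every gate $y$ lies in $K$ and satisfies $An(y)\cap K_y=\emptyset$.*

*(c) Let $y,z$ be distinct gates. If $y\in An(z)$, then $y\prec z$. If $y\prec z$, then $z$ shields $y$. In particular, $\prec$ is acyclic.*

*Proof:* (a) Assume $y\ne z$. The set $K_y+y$ is connected and avoids $z$, so it lies in $K_z$. Thus $y\neq u$. Since $z\in B\setminus K_y$, we have $z\notin N_{S+y}(v)$. So a directed path from $K_y$ that avoids $S+y$ also avoids $z$. Lemma 1 gives $N_{S+y}(v)\subseteq N_{S+z}(v)$.

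(b) Suppose $y\notin B$. By Lemma 1, $y$ is reached from $v$ by an $S$-open walk inside $B$ followed by a directed path avoiding $S$. The part before $y$ is $(S+y)$-open and ends at a parent of $y$. This contradicts Lemma 2. Hence $y\in B\cap N_S(v)=K$, and Lemma 2 gives the second claim.

(c) The first claim follows from Lemma 2, since $y\in N_{S+z}(y)$. If $z$ does not shield $y$, then $y\in K_z$, and (D1) gives $N_{S+z}(y)\cap B\subseteq K_z$. By (b), $K_z$ misses $An(z)\subseteq B$, so $R(y,z;S+z)$ holds. ∎

The procedure is given in Alg. 1. Gates, signatures, the relation $\prec$ and the sets $Q$ are all read from the answers stored in Line 1.

**Algorithm 1** Finding the CI Table

```
Input: the variable set V and an order σ ≥ 1.
 1: Run all CI tests of order ≤ σ−1 and all residual tests of order ≤ σ.
 2: for each v and each S ⊆ V−v with |S| = σ−1 do
 3:   for each s ∈ S such that R(v,s;S) fails and
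        Q = {y ∉ S+v : R(v,s;S+y) holds} is nonempty do
 4:     Let y be the first member of Q. For each later member y′,
          replace y by y′ if y ⊥ v | S+y′.
 5:     Test u ⊥ v | S+y for every u ∉ S+y+v.
 6:   for each u ∉ S+v do
 7:     Group the gates y ≠ u of (v,S) by signature.
 8:     In each group, pick y with no y′ in the group such that y ≺ y′,
          and test u ⊥ v | S+y.
 9: Set M_uv = 1 iff some CI test separated u and v; record that separator.
```

To analyze it, fix a minimal d-separator $Z$ of $u$ and $v$. Put $A=An(\{u,v\})\supseteq Z$. Let $C_u$ and $C_v$ be the components of $u$ and $v$ in $\Gamma(A)-Z$. By minimality, every $z\in Z$ has a neighbor in each of them.

Call $z\in Z$ *$v$-clean* if $An(z)\cap C_v=\emptyset$, and define *$u$-clean* likewise. Call $z$ a *root* if none of its proper ancestors is in $Z$.

**Lemma 4** *The following hold, also with $u$ and $v$ exchanged.*

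*(a) If $C\ne C_u$ is a component of $\Gamma(A)-Z$, every edge of $\Gamma(A)$ with an end in $C$ belongs to $\Gamma(An(Z+v))$. Consequently, $z$ is $v$-clean iff $R(v,z;Z)$ holds.*

*(b) A $v$-clean $z$ is a gate of $(v,Z-z)$. For this pair, $B=An(Z+v)$ and $K_z=C_v$.*

*(c) Every root is $u$-clean or $v$-clean. Two roots that share an ancestor are both $u$-clean or both $v$-clean.*

*Proof:* (a) The edge lies in the family of some $c\in A$. Families are cliques, so $c\in C\cup Z$. A directed path from $c$ to $\{u,v\}$ cannot leave $C$ before meeting $Z$. Since $u\notin C$, it meets $Z+v$. This proves the first claim. It follows that $C_v$ is the component of $v$ in $\Gamma(An(Z+v))-Z$, and Lemmas 1 and 2 give the second.

(b) An edge from $z$ to $C_v$ lies in the family of some $c$, and $c\in An(Z+v)$ as in (a). Since $z$ has no parent in $C_v$, we have $c\ne z$, so $z\to c$. By acyclicity, $z\in An(Z-z+v)$. The claims now follow from (a).

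(c) Each proper ancestor of a root $z$ reaches the clique $Pa(z)$ by a directed path avoiding $Z$. So these ancestors all lie in one component of $\Gamma(A)-Z$. If two distinct roots share an ancestor, it is a proper ancestor of both, and the two components coincide. ∎

**Theorem 1** *For every DAG $G$ and every $\sigma\ge1$, Alg. 1 returns the $\sigma$-order CI table, with a separator of size at most $\sigma$ for every entry equal to 1. It uses at most $15n^{\sigma+1}$ tests, all of order at most $\sigma$.*

*Proof:* Every entry equal to 1 is certified by a test, and Line 1 handles all separators of size below $\sigma$. So let $u,v$ have a smallest separator $Z$ of size $\sigma$. We show that Line 5 or Line 8 separates them. The algorithm treats both orders of the pair, so we may exchange their names.

**Case 1: some root $z$ shares an ancestor $p$ with some $s\in Z-z$, and both are clean for the same endpoint,** say $v$.

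Put $S=Z-z$. By Lemma 4(b), $z\in K$. A directed path from $p$ to $z$ avoids $S$, so $p\in K$. Also $p\ne v$, since $z$ is $v$-clean. Thus $R(v,s;S)$ fails while $R(v,s;S+z)$ holds. Line 3 therefore considers $s$, and $z\in Q$.

Every $y\in Q$ lies on all paths from $p$ to $v$ in $\Lambda$. Otherwise (D1) would give $p\in N_{S+y}(v)$, and $R(v,s;S+y)$ would fail. So all members of $Q$ shield $p$, and $Q$ is a chain. The test in Line 4 succeeds exactly when $y'$ shields $y$. Hence the final $y$ shields $z$, and Line 5 separates $u$ and $v$ by Lemma 3(a).

**Suppose from now on that Case 1 does not apply.** By Lemma 4(c), distinct roots share no ancestor. Also, no non-root is clean for either endpoint, since a root among its ancestors would be clean for the same endpoint.

We will choose a $v$-clean root $z$, put $S=Z-z$, and prove:

> $(*)$ Every gate $y\neq u$ with the signature of $z$ either shields $z$ or is a proper ancestor of $z$.

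This suffices. By Lemma 3(c), the gate that Line 8 picks from the group of $z$ is not a proper ancestor of $z$. So it shields $z$, and Lemma 3(a) applies.

Part of the proof of $(*)$ works for any $v$-clean root $z$. If $z\in An(y)$, then $y$ shields $z$, by Lemma 3(c) or because $y=z$. We may therefore assume that neither of $y,z$ is an ancestor of the other.

By its signature, $y$ shares no ancestor with any root other than $z$. Thus $An(y)$ contains no root, and hence no member of $Z$. Since $An(y)\subseteq B\subseteq A$, it lies in a single component $C$ of $\Gamma(A)-Z$.

Suppose $y$ and $z$ share an ancestor $p$. Then $p\notin C_v$, so $C\ne C_v$ and $y\notin C_v$. Follow a directed path from $p$ to $z$, and continue through $C_v$ to $v$. This route lies in $\Lambda$ and avoids $y$. So $p\in An(y)\cap K_y$, contrary to Lemma 3(b). We conclude:

> $(**)$ $y$ shares no ancestor with any root.

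It remains to choose $z$ and to handle such $y$.

**Case 2: every member of $Z$ is a root.** Take any $z\in Z$, and name the endpoints so that it is $v$-clean.

We claim that $z$ shares an ancestor with $u$. Otherwise the ancestral sets $An(z)$ and $An(S+u)$ are disjoint, so $\Gamma(An(Z+u))$ has no edge between them. But by Lemma 4(a), this graph contains a path from $z$ through $C_u$ to $u$.

By its signature, $y$ also shares an ancestor with $u$. By $(**)$, a directed path from that ancestor to $u$ avoids $Z$, so $C=C_u$. On the other hand, $y\in An(Z+v)$ and $y\notin An(Z)$. So $y$ has a directed path to $v$ avoiding $Z$, and $C=C_v$. This contradiction proves $(*)$.

**Case 3: $Z$ contains a non-root.** Let $t$ be the first non-root in a topological order. Since $Pa(t)$ is a clique, we can name the endpoints so that $Pa(t)\cap C_u=\emptyset$.

Every directed path from $C_u$ to $t$ passes through a root. Indeed, its first vertex outside $C_u$ lies in $Z$ and is a proper ancestor of $t$. Such a path exists because $t$ is not $u$-clean. Let $z$ be a root on it. Then $z$ is not $u$-clean, so $z$ is $v$-clean and $R(u,z;Z)$ fails.

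Since $t\in S$, the signature shows that $y$ shares an ancestor with $t$. If $C=C_u$, a directed path from that ancestor to $t$ passes through a root, contrary to $(**)$. So $C\ne C_u$.

The signature also shows that $R(u,y;S+y)$ fails. By Lemma 2 and (D1), some $p\in An(y)$ has a path to $u$ in $\Gamma(A)$ that avoids $S+y$. This path must leave $C$ through $z$. By Lemma 4(a), its part from $p$ to $z$ lies in $\Lambda-y$. Lemma 3(b) gives $p\notin K_y$, so $z\notin K_y$. Thus $y$ shields $z$, proving $(*)$.

**Number of tests.** Line 1 uses at most
$$\frac{n^2}{2}\sum_{j=0}^{\sigma-1}\frac{n^j}{j!}+n\sum_{j=1}^{\sigma}\frac{j\,n^j}{j!}\le\frac{3e}{2}\,n^{\sigma+1}$$
tests. There are at most $n^\sigma/(\sigma-1)!$ pairs $(v,S)$. For each, Lines 4–5 use at most $2(\sigma-1)n$ tests. A signature has $\sigma+1$ bits, so Line 8 uses at most $2^{\sigma+1}n$. Finally, $\big(2(\sigma-1)+2^{\sigma+1}\big)/(\sigma-1)!\le10$ for all $\sigma\ge1$, and $10+3e/2<15$. ∎

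**Example 1.** Take $\sigma=2$ and the edges $a\to z$, $a\to u$, $z\to t$, $b\to t$, $z\to v$, $b\to v$, $t\to u$. No single variable separates $u$ and $v$. The gates of $(v,\{t\})$ are $a$, $b$ and $z$. Only for $y=z$ does $R(u,y;\{t,y\})$ fail. So $z$ is alone in its group, and Line 8 finds $u\perp v\mid\{t,z\}$.

**Corollary 1** *The output of Alg. 1 determines every CI statement of order at most $\sigma$. For fixed $\sigma$, these statements can be listed in polynomial time.*

*Proof:* Kocaoglu (2023, Lemmas 3.6 and 3.8) associates with $G$ a maximal ancestral graph that has the same separations of order at most $\sigma$. Orientation rules recover its equivalence class from the table and one separator of size at most $\sigma$ per separable pair (ibid., Algorithm 1 and Corollary 4.2). A member of that class can then be constructed in polynomial time (Zhang 2008). ∎

### Finding the Narrowest Causal Partitioning

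Write $G'\sim_k G$ if the two DAGs agree on all CI tests of order at most $k$. Write $G'\approx_kG$ if they also agree on all residual tests of order at most $k$. Low-order tests leave the class $\mathcal G=\{G':G'\approx_\sigma G\}$ possible. Call a pair a *candidate* if it is adjacent in some member of $\mathcal G$.

**Definition 3** *A family of subsets covering $V$ is a **safe causal partitioning** if the following holds for every $G'\in\mathcal G$ and every candidate pair $u,v$. Some subset contains $u$ and $v$ and, if they are non-adjacent in $G'$, also a set that d-separates them in $G'$. The **width** is the size of the largest subset.*

This is CAPA's requirement that d-separation be preserved, imposed for every graph that the tests cannot exclude. Pairs already known to be non-adjacent are exempt. The skeleton consists of the candidates that no subset separates.

**Lemma 5** *Let $a,b$ be non-adjacent in a DAG $H$, with $b\notin An(a)$. Suppose $N_W(a)\subseteq N_W(b)$ for all $W\subseteq An(\{a,b\})\setminus\{a,b\}$ with $|W|\le k$. Then adding $a\to b$ gives a DAG $H^+\approx_kH$. The inclusion holds in each of these situations:*

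*(i) $a\to b$ is an edge of some $H'\sim_kH$;*

*(ii) $a\in An(b)$, and no set of size at most $k$ d-separates $a$ and $b$;*

*(iii) $Pa(a)\subseteq Pa(b)$ and $|Pa(a)|>k$.*

*Proof:* Ancestors refer to $H$ unless stated otherwise. Fix any $W\subseteq V$ with $|W|\le k$.

*Claim.* Suppose $c\notin W$ has a directed path to $a$ that avoids $W\cap An(b)$. Then $H$ has a walk from $c$ that ends with an arrow into $b$ and is $W$-open at all interior vertices.

To see this, put $W'=(W\cap An(\{c,b\}))-b$. The directed path avoids $W'$, so $c\in N_{W'}(a)\subseteq N_{W'}(b)$. Take a $W'$-open walk from $c$, stopped at its first visit to $b$. It stays in $An(\{c,b\})$, so $W$ and $W'$ agree on its interior. Its last edge points into $b$, because $b$ has no child in that set.

*CI tests.* Every open walk of $H$ is open in $H^+$. Conversely, suppose a $W$-open walk of $H^+$ uses the new edge, and read the walk so that this use goes from $a$ to $b$. Take the maximal directed segment $c\to\dots\to a\to b$ ending there. Its vertices from $c$ to $a$ are outside $W$, so we can replace it by the walk from the claim.

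The arrowhead at $b$ is retained. By maximality, $c$ is an endpoint or has a tail on the preceding edge. So the new walk is open and uses the new edge less often. Repeating this proves $H^+\sim_kH$.

*Residual tests.* The sets $N_W(x)$ are unchanged, and ancestor sets only grow. So we need only exclude that $R(x,z;W)$ holds in $H$ and fails in $H^+$. In that event, some $c\in N_W(x)$ is an ancestor of $z$ in $H^+$ but not in $H$. Then $b\in An(z)$, and $c$ has a directed path to $a$ that avoids $An(b)$.

The claim gives a parent $b'$ of $b$ in $H$ with $b'\in N_W(c)$. In $H^+$, both $c$ and $b'$ are ancestors of $z\in W$. By (D1), applied to $H^+$, they lie in one component of $\Gamma(An(W+x))-W$. Lemma 1 gives $b'\in N_W(x)$. But $b'\in An(z)$ in $H$, so the test fails in $H$, a contradiction.

*The three situations.* Let $W$ avoid $a$ and $b$, and take a $W$-open walk ending at $a$, possibly of length zero.

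For (i), take the walk in $H'$ and append $a\to b$.

For (ii), if $a$ has no descendant in $W$, append a directed path to $b$. Otherwise go down a directed path from $a$ to its first vertex in $W$, return to $a$, and follow a $W$-open walk to $b$.

For (iii), if the walk ends with $p\to a$, replace that edge by $p\to b$. Otherwise append $a\leftarrow p\to b$ with $p\in Pa(a)\setminus W$. ∎

Call a DAG $D\sim_\sigma G$ *maximal* if no edge can be added while keeping it a DAG with this property.

**Lemma 6** *Every $G'\sim_\sigma G$ is a subgraph of a maximal $D'$ with $D'\approx_\sigma G'$. All maximal DAGs are Markov equivalent.*

*Proof:* For the first claim, add edges one at a time while preserving $\sim_\sigma$, and apply Lemma 5(i) at each step.

Let $D,D'$ be maximal. Suppose $a\to b$ is in $D'$ but $a,b$ are non-adjacent in $D$. If $b\notin An_D(a)$, then (i) lets us add $a\to b$ to $D$. Otherwise (ii) lets us add $b\to a$. So the skeletons agree.

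Suppose $a\to c\leftarrow b$ is a V-structure of $D$ but not of $D'$, say with $c\to a$ in $D'$. Then $N_W(b)\subseteq N_W(c)\subseteq N_W(a)$ whenever $|W|\le\sigma$ and $W$ avoids $a,b,c$. Note that $c\notin An_D(\{a,b\})$. If $a\notin An_D(b)$, Lemma 5 lets us add $b\to a$ to $D$. Otherwise (D3) and these inclusions show that (ii) lets us add $a\to b$. Both contradict maximality. ∎

The candidates are therefore the edges of any maximal DAG. The LOCI algorithm (Wienöbst and Liśkiewicz 2020, Proposition 1 and Algorithm 1) takes the CI statements of order at most $\sigma$ and returns a completed partially directed acyclic graph (CPDAG). This graph contains every DAG $G'\sim_\sigma G$, and each of its consistent extensions satisfies $D\sim_\sigma G$. Any such extension is thus maximal.

Call a vertex *free* if it meets an undirected edge of this CPDAG, and *fixed* otherwise. Write $D-uv$ for $D$ with the edge $u\to v$ deleted.

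**Algorithm 2** Finding the Narrowest Causal Partitioning

```
 1: Compute a maximal DAG D by Alg. 1, Corollary 1 and LOCI.
 2: For each free or isolated vertex v, output its family in D.
 3: for each edge u → v of D with v fixed do
 4:   if D−uv and D have the same d-separations of order ≤ σ then
 5:     Output {u,v} together with a smallest d-separator of u,v in D−uv.
 6:   else output {u,v}.
```

**Theorem 2** *For $\sigma\geq1$, Alg. 2 returns a safe causal partitioning with at most $n+|E(D)|$ subsets. It uses no tests beyond those of Alg. 1, and runs in polynomial time for fixed $\sigma$.*

*Proof:* Only safety needs an argument. We first compare $D$ with any other maximal DAG $D'$.

*Free vertices.* In a CPDAG, all edges within an undirected component $T$ are undirected, and all vertices of $T$ have the same set $P_T$ of parents outside $T$ (Andersson, Madigan, and Perlman 1997). No V-structure lies inside $T$. So the family in $D'$ of a free vertex is $P_T\cup L$ for a clique $L\subseteq T$. This set is contained in the family in $D$ of the vertex of $L$ that comes last in $D$.

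*Fixed vertices.* If $v$ is fixed, then $D-uv$ and $D'-uv$ are Markov equivalent. Deleting the edge destroys the same V-structures in both. It creates $u\to c\leftarrow v$ exactly for the children $c$ of $v$ that are adjacent to $u$, and these agree too.

Now take $G'\in\mathcal G$, a maximal $D'\supseteq G'$, and an edge $u\to v$ of $D'$. If $v$ is free, one output subset contains its family in $D'$. If the edge is missing from $G'$, that subset contains the separator $Pa_{G'}(v)$.

If $v$ is fixed, Line 3 treats the pair. If the edge is missing from $G'$, then $G'\subseteq D'-uv\subseteq D'$. Deleting edges preserves d-separations, so $D'-uv\sim_\sigma D'$, and Line 5 is executed. Its separator works in $D'-uv$, and hence in $G'$. ∎

## Theoretical Analysis

We now show that neither the exponent of Alg. 1 nor the width of Alg. 2 can be improved.

**Number of tests.** The lower bound holds even if tests of order above $\sigma$ are allowed.

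**Theorem 3** *Let $1\le\sigma\le q$ and $n\ge q+\sigma+1$. Suppose an adaptive algorithm uses CI and residual tests of order at most $q$, and returns the $\sigma$-order CI table of every DAG with probability at least $2/3$. Then on some DAG its expected number of tests is at least*
$$\frac{(n-q)\binom{n-q-1}{\sigma}}{6\binom q\sigma}.$$
*For fixed $\sigma$ and $q$, this is $\Omega(n^{\sigma+1})$.*

*Proof:* Let $G_0$ be the complete DAG with order $1,\dots,n$. Choose $v>q$ and a $\sigma$-set $Z\subseteq\{q+1,\dots,n\}-v$. Obtain $G_{v,Z}$ from $G_0$ by deleting all edges at $v$ and making $v$ a sink with parents $Z$. The two tables differ, since $v\perp1\mid Z$ in $G_{v,Z}$.

A test with controlling set $W$ *hits* $(v,Z)$ if $Z\subseteq W$ and $v$ is a tested variable outside $W$. Each test hits at most $2\binom q\sigma$ pairs. We claim that a test that does not hit $(v,Z)$ has the same answer in $G_0$ and $G_{v,Z}$.

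Any two variables other than $v$ are adjacent in both graphs. If $v\notin W$ and some $z\in Z$ is outside $W$, then $v$ is d-connected through $z$ to every other variable outside $W$. So a non-hitting CI test reports dependence in both graphs.

For a non-hitting test $R(x,z;W)$, the same argument gives $N_W(x)\supseteq V\setminus(W+v)$ in $G_{v,Z}$. In that graph, $v$ is a proper ancestor of no vertex. By Lemma 2, the test holds in either graph iff $An(z)\subseteq W$. If $z\le q$, then $An(z)=\{1,\dots,z\}$ in both graphs. If $z>q$, then $An(z)\supseteq\{1,\dots,q,z\}$ in both, and the test fails. This proves the claim.

With the same random choices, the runs on $G_0$ and $G_{v,Z}$ coincide until $(v,Z)$ is hit. Since the correct outputs differ, the run on $G_0$ hits each pair with probability at least $1/3$. Summing over the $(n-q)\binom{n-q-1}\sigma$ pairs proves the bound. ∎

For comparison, a deterministic algorithm with CI tests alone needs $\binom n2\binom{n-2}\sigma$ tests, whatever their order. Order a complete DAG as $Z,u,v,\dots$ with $|Z|=\sigma$, and delete $u\to v$. The only CI statement is then $u\perp v\mid Z$, so all these tests must be run on a complete DAG. Residual tests of bounded order therefore lower the optimal exponent by exactly one.

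**Size of the largest subset.** The next bound holds for each instance separately.

**Theorem 4** *Let $w$ be the width returned by Alg. 2. If $w\le\sigma+2$, every member of $\mathcal G$ has the skeleton of $D$. If $w>\sigma+2$, then $\mathcal G$ contains two DAGs, one obtained from the other by deleting an edge, that agree on all CI and residual tests of order at most $w-3$. In that case:*

*1) every safe causal partitioning has width at least $w$;*

*2) no method using only such tests of order below $w-2$ recovers the skeleton of every member of $\mathcal G$.*

*Proof:* Suppose $w\le\sigma+2$. If a candidate were non-adjacent in some member of $\mathcal G$, Theorem 2 would give it a separator of size at most $\sigma$. This is impossible for an edge of $D$.

Now let $w>\sigma+2$. By Lemma 6, choose a maximal $D'\in\mathcal G$. Lemma 5(ii) and maximality give the following property of $D'$:

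> $(\dagger)$ A proper ancestor of $v$ that cannot be d-separated from $v$ by at most $\sigma$ variables is a parent of $v$.

It suffices to find an edge $u\to v$ such that $H=D'-uv$ satisfies (ii) or (iii) of Lemma 5, with $(a,b)=(u,v)$ and $k=w-3$. Then $H\approx_{w-3}D'$, so $H\in\mathcal G$. Moreover, every separator of the candidate $u,v$ in $H$ has at least $w-2$ members. Both consequences follow.

*Suppose a largest subset comes from Line 5,* for the edge $u\to v$. By the proof of Theorem 2, $H\sim_\sigma D'$, and a smallest separator of $u,v$ in $H$ has size $w-2$. If $u\in An_H(v)$, then (ii) holds.

Otherwise $Pa(u)$ separates $u$ from $v$ in $H$, so $|Pa(u)|\ge w-2$. Let $p\in Pa(u)$. By (D3), any minimal separator of $p,v$ in $H$ avoids $u$. It therefore leaves $p\to u\to v$ open in $D'$, so its size exceeds $\sigma$. By $(\dagger)$, $p\in Pa(v)$. Thus (iii) holds.

*Suppose a largest subset comes from Line 2.* The containment of families in the proof of Theorem 2 works in both directions. So the largest family of a free vertex in $D'$ also has size $w$. Let it be the family $P_T\cup L$ of $v$. Since $T$ contains an edge and this family is largest, $|L|\ge2$.

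Let $u$ be the last vertex of $L-v$ in $D'$. Then $Pa(v)-u\subseteq Pa(u)$, so $|Pa(u)|\ge w-2$.

Suppose $p\in Pa(u)\setminus Pa(v)$. Then $p\in T$. It is adjacent to $u$, to all of $P_T$, and to the other parents of $u$ in $T$. Hence it is adjacent to all $w-1$ parents of $v$. Each of these is a non-collider on a two-edge path from $p$ to $v$, so every separator of $p,v$ has more than $\sigma$ members. This contradicts $(\dagger)$. Thus $Pa(u)\subseteq Pa(v)$, and (iii) holds. ∎

**Example 2.** CAPA can be arbitrarily far from this optimum. Take any DAG on a set $U$, add any number of isolated variables, and then add a sink $h$ that is a child of all the others. CAPA must put $h$ in its cut, and its third subset contains all neighbors of the cut. So $k_{\max}=n$.

In every member of $\mathcal G$, however, each formerly isolated variable $x$ is adjacent to $h$ and to nothing else. Hence $U+h$ and the pairs $\{x,h\}$ form a safe causal partitioning of width $|U|+1$, for nonempty $U$ and every $n$.

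## Conclusion

In faithful linear non-Gaussian models without hidden variables, the $\sigma$-order CI table of an arbitrary DAG costs $\Theta(n^{\sigma+1})$ exact tests of bounded order, for each fixed $\sigma\ge1$. The same tests either determine the skeleton or yield a safe causal partitioning of exactly minimum width. These bounds count tests and subset sizes. They do not address finite-sample error or the best running time between tests, and we report no experiments.

## References

Andersson, S. A.; Madigan, D.; and Perlman, M. D. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25(2):505–541.

Cai, R.; Zhang, Z.; and Hao, Z. 2017. SADA: A general framework to support robust causation discovery with theoretical guarantee. arXiv:1707.01283.

Castelo, R., and Roverato, A. 2006. A robust procedure for Gaussian graphical model search from microarray data with p larger than n. *JMLR* 7:2621–2650.

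Darmois, G. 1953. Analyse générale des liaisons stochastiques. *Revue de l'Institut International de Statistique* 21:2–8.

Franquesa Monés, M.; Zhang, J.; and Uhler, C. 2026. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Kocaoglu, M. 2023. Characterization and learning of causal graphs with small conditioning sets. In *NeurIPS*. arXiv:2301.09028.

Lauritzen, S. L.; Dawid, A. P.; Larsen, B. N.; and Leimer, H.-G. 1990. Independence properties of directed Markov fields. *Networks* 20(5):491–505.

Mokhtarian, E.; Elahi, S.; Akbari, S.; and Kiyavash, N. 2025. Recursive causal discovery. *JMLR* 26:1–65.

Shachter, R. D. 1998. Bayes-Ball: The rational pastime. In *UAI*.

Shah, A.; DePavia, A.; Hudson, N.; Foster, I.; and Stevens, R. 2024. Causal discovery over high-dimensional structured hypothesis spaces with causal graph partitioning. arXiv:2406.06348.

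Shimizu, S.; Inazumi, T.; Sogawa, Y.; Hyvärinen, A.; Kawahara, Y.; Washio, T.; Hoyer, P. O.; and Bollen, K. 2011. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR* 12:1225–1248.

Skitovich, V. P. 1953. On a property of the normal distribution. *Doklady Akademii Nauk SSSR* 89:217–219.

Spirtes, P.; Glymour, C.; and Scheines, R. 2000. *Causation, Prediction, and Search*. MIT Press.

Tian, J.; Paz, A.; and Pearl, J. 1998. Finding minimal d-separators. Technical Report R-254, UCLA.

Wang, Y. S., and Drton, M. 2020. High-dimensional causal discovery under non-Gaussianity. *Biometrika* 107(1):41–59.

Wienöbst, M., and Liśkiewicz, M. 2020. Recovering causal structures from low-order conditional independencies. In *AAAI*. arXiv:2010.02675.

Wille, A., and Bühlmann, P. 2006. Low-order conditional independence graphs for inferring genetic networks. *Statistical Applications in Genetics and Molecular Biology* 5(1).

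Xie, X., and Geng, Z. 2008. A recursive method for structural learning of directed acyclic graphs. *JMLR* 9:459–483.

Zhang, H.; Zhou, S.; Yan, C.; Guan, J.; and Wang, X. 2019. Recursively learning causal structures using regression-based conditional independence test. In *AAAI*.

Zhang, J. 2008. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172(16–17):1873–1896.
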